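\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\He}{\mathrm{He}}

\begin{document}
\title{Exactly Solvable Metropolis Dynamics\\ and the Optimum Jump Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that the Metropolis dynamics of a harmonic system is exactly solvable when the logarithm of the jump length is uniformly distributed. For the $D$-dimensional oscillator we find all eigenfunctions, and the relaxation rates are $1/D+1/(D+2)+\dots+1/(D+2m-2)$. We also obtain the exact relaxation time of every harmonic system, of every central potential that is convex in $r^2$, and of convex Fermi--Pasta--Ulam chains. This dynamics has an infinite total jump rate. For harmonic systems we prove that its spectrum is the limit of the rescaled spectra of ordinary simulations, and we solve a lattice version that is a finite Markov chain. A sum rule shows that the same jump distribution is asymptotically optimal, constant included, when the length scale of the system is unknown.
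\end{abstract}

\section{Introduction}

The cost of a Metropolis simulation \cite{M53} is governed by its relaxation time, and that time depends on how the trial jumps are drawn. The standard test case is the harmonic oscillator. Bouzida, Kumar and Swendsen \cite{BKS} studied it numerically with a view to biomolecules, where stiff and soft degrees of freedom coexist. Talbot, Tarjus and Viot (TTV) \cite{TTV} then computed the acceptance ratio and the displacement moments exactly. They proved that these do not depend on the dimension when the jump length is uniform on $[0,\delta]$. For the relaxation rates they obtained variational estimates in one dimension, with Hermite polynomials as trial functions.

Later work has described the dynamics in limits or through bounds. Diffusion approximations are available in high dimension \cite{RGG} and for small jumps \cite{DLM}. The spectral gap is known up to constant factors for well-conditioned potentials \cite{ALPW}, and bounds extend to nonconvex ones \cite{direct}. Chepelianskii, Majumdar, Schawe and Trizac \cite{CMST} related relaxation at large jumps to the largest rejection probability and solved some cases with a box potential. The best jump distribution has been sought numerically \cite{PCPT}, and randomizing the step size is known to make the gap less sensitive to mistuning \cite{GLR}. Complete diagonalizations exist for the independence sampler \cite{Liu} and for some chains on finite groups \cite{DH}. We know of none for a random-walk Metropolis dynamics in a harmonic potential, even in one dimension.

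Here we give such a diagonalization in every dimension. The jump length $h$ is given the scale-free weight $dh/h$, and the acceptance rule is unchanged. The Hermite trial functions of TTV then become exact eigenfunctions. In $D$ dimensions the rates are
\begin{equation}\label{kappa}
\kappa_m=\frac1D+\frac1{D+2}+\dots+\frac1{D+2m-2},\qquad m=0,1,2,\dots,
\end{equation}
where $\kappa_0=0$ and $m$ is the sum of the radial and angular quantum numbers. For an arbitrary harmonic system, with any distribution of jump directions, the gap is exactly that of the heat-bath algorithm. We also compute the gap for two families of anharmonic systems.

The weight $dh/h$ is not normalizable, so a simulation must cut it off. We show that, for harmonic systems, each rescaled eigenvalue of the simulation tends to its exact value as the cutoffs are removed. This solves an optimization problem posed by inhomogeneous systems. If the width of the oscillator is known only to within a factor $R$, the shortest relaxation time that any jump distribution can guarantee is asymptotic to $D\ln R$ trials.

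Jump weights $1/h$ have been used before in blind search \cite{DRWW} and in integrable transport models \cite{FGK}. For a flat potential on an interval, the corresponding operator was diagonalized by Tuck \cite{Tuck}. What is new here is that the Metropolis acceptance factor is compatible with this structure.

\section{One dimension}

\subsection{The continuous oscillator}

We measure energies in units of $k_BT$, so the equilibrium density is $p\propto e^{-V}$. Norms, scalar products and variances refer to $p$. As in \cite{TTV}, time is continuous, with one trial per unit time. The trial displacement is $\pm h$, with a random sign and with $h$ drawn from a law $w$. Observables evolve by $e^{-tL}$, where
\begin{equation}\label{formw}
\langle f,Lf\rangle=\frac12\int w(dh)\int dx\,\min\{p(x),p(x+h)\}\,[f(x+h)-f(x)]^2 .
\end{equation}
For any nonnegative quadratic form we write $\lambda_0\le\lambda_1\le\dots$ for its min--max values. In particular $\lambda_1(L)=\inf\langle f,Lf\rangle/\Var f$ is the spectral gap, and its inverse is the relaxation time.

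The \emph{scale-free dynamics} is defined by $w(dh)=dh/h$. We denote its generator by $S$. Its quadratic form is
\begin{equation}\label{form1}
\cE(f)=\frac14\iint\frac{\min\{p(x),p(y)\}}{|x-y|}\,[f(x)-f(y)]^2\,dx\,dy\in[0,\infty].
\end{equation}
Since $dh/h$ is invariant under dilations, the stiffness of the oscillator plays no role. We take $p$ to be the standard normal density $\varphi$.

\begin{theorem}\label{one}
For $V=x^2/2$, the Hermite polynomials diagonalize $S$:
\[
S\,\He_n=\mu_n\He_n,\qquad \mu_n=\sum_{1\le j\le n,\ j\ \mathrm{odd}}\frac1j .
\]
\end{theorem}

\begin{proof}
Let $\varphi_\rho(x,y)$ be the density of a pair $(X,Y)$ of standard normal variables with correlation $\rho$. The key identity is
\begin{equation}\label{key}
\frac{\min\{\varphi(x),\varphi(y)\}}{|x-y|}=\int_{-1}^1\varphi_\rho(x,y)\,\frac{d\rho}{1-\rho},\qquad x\ne y .
\end{equation}
To prove it, put $c=(x+y)/2$ and $h=|x-y|$, so that
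\[
\varphi_\rho(x,y)=\frac1{2\pi\sqrt{1-\rho^2}}\exp\Big(-\frac{c^2}{1+\rho}-\frac{h^2}{4(1-\rho)}\Big).
\]
The substitution $u=\sqrt{(1+\rho)/(1-\rho)}$ gives $du=d\rho/[(1-\rho)\sqrt{1-\rho^2}]$. The right side of (\ref{key}) becomes
\[
\frac{e^{-c^2/2-h^2/8}}{2\pi}\int_0^\infty e^{-h^2u^2/8-c^2/(2u^2)}\,du
=\frac{e^{-(|c|+h/2)^2/2}}{\sqrt{2\pi}\,h},
\]
by the classical formula $\int_0^\infty e^{-a^2u^2-b^2/u^2}du=\sqrt\pi\,e^{-2ab}/(2a)$. Since $|c|+h/2=\max\{|x|,|y|\}$, this proves (\ref{key}).

Let $M_\rho f(x)=\E[f(Y)\mid X=x]$. Mehler's formula states that $M_\rho\He_n=\rho^n\He_n$. Inserting (\ref{key}) in (\ref{form1}) gives, for every $f\in L^2(\varphi)$,
\begin{equation}\label{mehler}
\cE(f)=\int_{-1}^1\langle f,(1-M_\rho)f\rangle\,\frac{d\rho}{2(1-\rho)} .
\end{equation}
Finally, $\int_{-1}^1(1-\rho^n)\,d\rho/[2(1-\rho)]=\mu_n$. All terms are nonnegative, so (\ref{mehler}) may be summed over the Hermite expansion of $f$.
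\end{proof}

The spectrum is $0,1,1,\frac43,\frac43,\frac{23}{15},\frac{23}{15},\dots$. The normalized autocorrelation functions of the position and of the energy are both exactly $e^{-t}$. Equation (\ref{key}) says that the accepted Metropolis moves have the same rates as a mixture of rejection-free overrelaxation moves \cite{Adler}, $x\to\rho x+\sqrt{1-\rho^2}\,Z$, with $Z$ standard normal.

No normalizable jump law has the Hermite polynomials as eigenfunctions. If it did, the bounded operator $L$ would commute with $A_x=\partial_x^2-x\partial_x$. In the region $|x|<y$, the kernel of $L$ with respect to $\varphi(x)\varphi(y)$ is a multiple of $w(y-x)e^{x^2/2}$. In the sense of distributions, commutation would then require
\[
0=(A_x-A_y)\big[w(y-x)e^{x^2/2}\big]=e^{x^2/2}\big[(y-x)w'(y-x)+w(y-x)\big].
\]
This forces $w\propto1/h$.

\subsection{A lattice oscillator}

On a finite lattice the weight $1/h$ can be normalized. Let $x\in\{-N/2,-N/2+1,\dots,N/2\}$ and $p(x)=2^{-N}\binom N{N/2+x}$. Write $H_N=1+\frac12+\dots+\frac1N$. Each displacement $\pm h$, $1\le h\le N$, is proposed with probability $1/(2hH_N)$, and moves off the lattice are rejected.

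\begin{theorem}\label{lattice}
The transition matrix $1-L$ of this Metropolis chain has eigenvalues $1-\mu_n/H_N$, $0\le n\le N$. Its eigenvectors are the Krawtchouk polynomials.
\end{theorem}

\begin{proof}
Let $f(x)=x^n$ and $d(x,y)=\sum_{a+b=n-1}x^ay^b$, which equals $(f(x)-f(y))/(x-y)$. For $x\ge0$,
\begin{equation}\label{lat}
2H_N\,Lf(x)=\sum_{y=-x}^{x-1}d(x,y)-\sum_{y>x}\frac{p(y)}{p(x)}\,[d(x,y)-d(x,-y)] .
\end{equation}
The formula also holds for $x<0$, with the convention $\sum_{y=-x}^{x-1}=-\sum_{y=x}^{-x-1}$. Indeed, in the second sum the terms with $|y|<|x|$ cancel, and the term $y=-x$ corrects the endpoints of the first sum. With this convention the first sum is a polynomial in $x$ with leading term $2\mu_nx^n$.

For an even polynomial $e$, put $F(x)=(N/2-x)\,e(x+\frac12)\,p(x)$. Then
\[
F(y-1)-F(y)=p(y)\big[(N/2+y)\,e(y-\tfrac12)-(N/2-y)\,e(y+\tfrac12)\big].
\]
The bracket is odd in $y$ and has degree $\deg e+1$, so every odd polynomial arises in this way. By telescoping, $\sum_{y>x}y^bp(y)/p(x)$ is a polynomial of degree $b$ when $b$ is odd. The second sum in (\ref{lat}) therefore has degree less than $n$.

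Thus $L$ is triangular on monomials, with diagonal entries $\mu_n/H_N$. Since $L$ is symmetric, the orthogonal polynomials of $p$ are its eigenvectors.
\end{proof}

\section{$D$ dimensions}

A trial move is now $x\to x+h\theta$, where $h>0$ and $\theta$ is a unit vector. A \emph{jump law} is any distribution of $h\theta$ that is independent of $x$ and invariant under a change of sign. Let $\nu$ be the law of $\theta$. Uniform $\nu$ gives the isotropic moves of \cite{TTV}. Taking $\nu$ uniform on the vectors $\pm e_i$ gives single-coordinate moves in a many-body system.

Let $L_\delta$ be the generator obtained by multiplying all jumps by $\delta$. The scale-free generator is
\begin{equation}\label{S}
S=\int_0^\infty L_\delta\,\frac{d\delta}\delta ,
\end{equation}
understood as an identity of quadratic forms. It depends on the jump law only through $\nu$. Its form is
\begin{equation}\label{lines}
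\cE(f)=\int\nu(d\theta)\,\E\big[\cE_{\rm line}(f)\big].
\end{equation}
Here the line passes through a point drawn from $p$ and has direction $\theta$, and $\cE_{\rm line}$ is (\ref{form1}) for the conditional density on that line. The heat-bath algorithm resamples this conditional density exactly, and its form is
\[
\cB(f)=\int\nu(d\theta)\,\E\big[\Var(f\mid\text{line})\big].
\]

\subsection{Harmonic systems}

Let $V=x\cdot Kx/2$ with $K$ positive definite, and define
\begin{equation}\label{G}
\omega=\frac{K^{1/2}\theta}{|K^{1/2}\theta|},\qquad G=\int\omega\omega^T\,\nu(d\theta),\qquad \gamma(K,\nu)=\lambda_{\min}(G).
\end{equation}
For harmonic systems we assume that the directions span $\mathbb R^D$, so that $\gamma>0$. In the variables $y=K^{1/2}x$, let $W_n$ be the span of the Hermite polynomials of total degree $n$. We identify $W_n$ with the symmetric tensors of rank $n$ in the usual way.

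\begin{theorem}\label{harm}
\emph{(a)} For every $K$ and $\nu$, the generator $S$ preserves each $W_n$, and
\begin{equation}\label{matrix}
S|_{W_n}=\int\nu(d\theta)\int_{-1}^1\Big[1-\big(I-(1-\rho)\omega\omega^T\big)^{\otimes n}\Big]\frac{d\rho}{2(1-\rho)} .
\end{equation}
Its spectrum is discrete, and $\lambda_1(S)=\lambda_1(\cB)=\gamma(K,\nu)$.

\emph{(b)} Let $V=|x|^2/2$ and let $\nu$ be uniform. For each homogeneous harmonic polynomial $Y_\ell$ of degree $\ell$ and each $k\ge0$, the function
\[
L_k^{(\ell+D/2-1)}(|x|^2/2)\,Y_\ell(x)
\]
is an eigenfunction with eigenvalue $\kappa_{k+\ell}$. Here $L_k^{(\cdot)}$ is the Laguerre polynomial. These eigenfunctions are complete.
\end{theorem}

\begin{proof}[Proof of (a)]
In the variables $y$, a move has direction $\omega$ and its length still has weight $dh/h$. Let $N_\omega$ be the operator that counts the Hermite degree in the coordinate $y\cdot\omega$. It preserves $W_n$, where its eigenvalues lie in $\{0,\dots,n\}$ and $\rho^{N_\omega}=(I-(1-\rho)\omega\omega^T)^{\otimes n}$. Equations (\ref{mehler}) and (\ref{lines}) now give (\ref{matrix}). Equivalently, $S=\int\mu_{N_\omega}\,\nu(d\theta)$.

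On $W_n$, the operator $N_\omega$ is the sum of $\omega\omega^T$ acting on each of the $n$ tensor factors. Hence
\begin{equation}\label{number}
\int N_\omega\,\nu(d\theta)\ge n\gamma\quad\text{on }W_n .
\end{equation}
The heat-bath generator is $\int1_{\{N_\omega\ge1\}}\,\nu(d\theta)$. For $0\le j\le n$ we have $\mu_j\ge1_{\{j\ge1\}}\ge j/n$. Both generators are therefore at least $\gamma$ on every $W_n$ with $n\ge1$, and both equal $G$ on $W_1$. This gives the two gaps. The heat-bath half of this computation is classical; see \cite{Amit}.

For $0\le\rho\le1$, concavity in $j$ gives $1-\rho^j\ge(j/n)(1-\rho^n)$. Keeping only $0\le\rho\le1-\eta$ in (\ref{matrix}) and using (\ref{number}), we obtain
\begin{equation}\label{high}
S|_{W_n}\ge\gamma\int_0^{1-\eta}\frac{1-\rho^n}{2(1-\rho)}\,d\rho .
\end{equation}
At $\eta=0$ the right side is $\gamma H_n/2$, which tends to infinity with $n$. So the spectrum is discrete.
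\end{proof}

For single-coordinate moves, $\gamma$ is $1/D$ times the smallest eigenvalue of the matrix $K_{ij}/\sqrt{K_{ii}K_{jj}}$. Part (a) thus gives the exact relaxation time of any harmonic crystal or elastic network, however inhomogeneous. Part (b) is proved next.

\subsection{Central potentials}

Let $\nu$ be uniform and $V=U(|x|^2)$, with $U$ nondecreasing and $p$ having moments of all orders. Let $\Omega_D$ be the area of the unit sphere, with $\Omega_1=2$. For a polynomial $f$,
\[
Sf(x)=\frac1{\Omega_D}\int\min\Big\{1,\frac{p(y)}{p(x)}\Big\}\,\frac{f(x)-f(y)}{|x-y|^D}\,dy ,
\]
and the integral converges absolutely.

Write $r=|x|$ and $s=|y|$, and let $r_<$ and $r_>$ be the smaller and the larger of these. By Poisson's formula for the ball, the average of $Y_\ell(y/s)/|x-y|^D$ over the sphere $|y|=s$ is
\[
\frac{r_>^{2-D}}{r_>^2-r_<^2}\Big(\frac{r_<}{r_>}\Big)^\ell\,Y_\ell(x/r).
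\]
This also holds for $D=1$, where $\ell\in\{0,1\}$.

Take $f=|x|^{2k}Y_\ell(x)$. Moves with $s<r$ are always accepted. With $t=s/r$, they contribute
\[
f(x)\int_0^1t^{D-1}\,\frac{1-t^{2k+2\ell}}{1-t^2}\,dt=\kappa_{k+\ell}\,f(x).
\]
For moves with $s>r$, the factor $(r/s)^\ell$ removes all dependence on $\ell$ from the radial integral. With $u=r^2$ and $v=s^2$, the total is
\begin{equation}\label{central}
S[u^kY_\ell]=Y_\ell\Big[\kappa_{k+\ell}\,u^k-\frac12\int_u^\infty\frac{v^k-u^k}{v-u}\,e^{U(u)-U(v)}\,dv\Big].
\end{equation}
In particular, harmonic polynomials are eigenfunctions whatever the potential $U$.

\begin{proof}[Proof of Theorem \ref{harm}(b)]
For $U=u/2$, the integral in (\ref{central}) is a polynomial in $u$ of degree less than $k$. So $S$ is triangular on the sequence $u^kY_\ell$, $k\ge0$, with diagonal entries $\kappa_{k+\ell}$. By symmetry, orthogonalizing this sequence gives eigenfunctions. These are the stated Laguerre functions, which are complete in $L^2(p)$.
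\end{proof}

The multiplicity of $\kappa_m$ is the number of independent harmonic polynomials of degree at most $m$. In three dimensions it is $(m+1)^2$, as for the hydrogen atom. The lowest nonzero level contains the coordinates and the centered energy, whose normalized autocorrelations are exactly $e^{-t/D}$.

We also need the hard spherical cavity, where $U=0$ for $u\le1$ and $U=\infty$ beyond. The integral term in (\ref{central}), including its prefactor $-\frac12$, is then a polynomial with leading term $\frac12H_ku^k$, where $H_0=0$. There is again a complete orthogonal family of polynomial eigenfunctions, now with eigenvalues
\begin{equation}\label{cavity}
\kappa_{k+\ell}+\tfrac12H_k .
\end{equation}
For $D=1$ this is Tuck's identity \cite{Tuck}. Related diagonalizations on the ball are given in \cite{DKK}.

For a set $A$, let $v_A(f)=\min_c\int_A(f-c)^2dx$. Let $f_0$ be the spherical average of $f$, and put $f_\perp=f-f_0$. In (\ref{cavity}) the nonradial eigenvalues are at least $1/D$, and the nonzero radial ones are at least $1/D+1/2$. By scaling, every ball $A$ centered at the origin satisfies
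\begin{equation}\label{ball}
\cE_A(f):=\frac1{2\Omega_D}\iint_{A\times A}\frac{[f(x)-f(y)]^2}{|x-y|^D}\,dx\,dy\ \ge\ \frac1D\int_Af_\perp^2\,dx+\frac{D+2}{2D}\,v_A(f_0),
\end{equation}
with equality for linear $f$.

This inequality holds for all $f\in L^2(A)$. Indeed, suppose $\cE_A(f)<\infty$ and let $P$ be a polynomial eigenfunction. Fubini's theorem shows that the bilinear form $\cE_A(f,P)$ equals the eigenvalue times $\int_AfP$. So if $g$ is a partial sum of the eigenfunction expansion of $f$, then $\cE_A(f)=\cE_A(g)+\cE_A(f-g)\ge\cE_A(g)$.

\subsection{Anharmonic systems}

The relaxation time remains exactly computable for many potentials whose full spectrum we cannot find.

\begin{theorem}\label{anh}
\emph{(a)} Let $\nu$ be uniform and $V=U(|x|^2)$, with $U$ convex and nondecreasing and $e^{-V}$ integrable. The value $U=+\infty$ is allowed. Then $\lambda_1(S)=1/D$.

\emph{(b)} Consider a chain $V=\sum_{i=1}^N\Phi(x_i-x_{i-1})$, with $N\ge2$, $x_0=x_N=0$ and single-coordinate moves. Suppose that $\Phi\in C^2$ is convex, not affine and of at most polynomial growth, and that $\Phi''$ is convex. Then
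\[
\lambda_1(S)=\frac{1-\cos(\pi/N)}{N-1}.
\]

\emph{(c)} For every convex $V$ with $e^{-V}$ integrable and every $\nu$, we have $\cE\ge\frac12\cB$. The constant $\frac12$ cannot be improved.
\end{theorem}

Part (a) covers all potentials $|x|^q$ with $q\ge2$. Part (b) covers all convex quartic (Fermi--Pasta--Ulam) interactions.

\begin{proof}
Normalize $\inf V=0$, and put $Z=\int e^{-V}dx$ and $A_s=\{V\le s\}$. Then
\begin{equation}\label{cake}
\min\{p(x),p(y)\}=\frac1Z\int_0^\infty e^{-s}\,1_{A_s}(x)1_{A_s}(y)\,ds .
\end{equation}
We use the following inequality, proved in Appendix A. If $s\mapsto|A_s|^\alpha$ is concave for some $\alpha>0$, then
\begin{equation}\label{slice}
\frac1Z\int_0^\infty e^{-s}\,v_{A_s}(f)\,ds\ge\frac\alpha{1+\alpha}\Var f .
\end{equation}

(a) The sets $A_s$ are balls whose squared radius is concave in $s$, so we may take $\alpha=2/D$. By (\ref{cake}), $\cE=Z^{-1}\int e^{-s}\cE_{A_s}\,ds$. Combining (\ref{ball}) and (\ref{slice}) gives
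\[
\cE(f)\ge\frac1D\|f_\perp\|^2+\frac{D+2}{2D}\cdot\frac2{D+2}\Var f_0=\frac1D\Var f .
\]
Equality holds for linear $f$.

(b) Put $t=x_i-(x_{i-1}+x_{i+1})/2$ and $c=(x_{i+1}-x_{i-1})/2$. The conditional potential of $x_i$ is $\Psi(t)=\Phi(c+t)+\Phi(c-t)$. For $t>0$, the ratio $\Psi'(t)/(2t)$ is the average of $\Phi''$ over $[c-t,c+t]$. This average is nonnegative, and it is nondecreasing in $t$ because $\Phi''$ is convex. So $\Psi$ is a convex nondecreasing function of $t^2$.

Applying (a) with $D=1$ on each line gives $\cE\ge\cB$, with equality for linear functions. Caputo, Labb\'e and Lacoin \cite[Theorem 1.1]{CLL} proved the following for every convex, non-affine $\Phi$ of at most polynomial growth. The heat-bath dynamics with unit rate at each site has gap $1-\cos(\pi/N)$, attained by the linear function $\sum_i\sin(\pi i/N)\,x_i$. Dividing by the number $N-1$ of sites gives (b).

(c) On each line the sets $A_s$ are intervals of concave length. Inequality (\ref{ball}) with $D=1$ gives $\cE_A\ge v_A$ for every interval $A$. Now apply (\ref{slice}) with $\alpha=1$. For $p=e^{-x}$ on $(0,\infty)$ and $f=x$, we have $\cB(f)=1$ and $\cE(f)=\int_0^\infty e^{-s}s^3\,ds/12=\frac12$.
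\end{proof}

\section{Optimum simulations}

\subsection{Finite range of jump lengths}

Let $L^\Lambda$ be the generator of the ordinary Metropolis simulation in which $\ln h$ is uniform on $[-\ln\Lambda,\ln\Lambda]$ and independent of $\theta$. Then $S_\Lambda=2\ln\Lambda\cdot L^\Lambda$ is $S$ restricted to $1/\Lambda\le h\le\Lambda$. We write $\cE_\Lambda$ for its form.

\begin{theorem}\label{cut}
For every harmonic system and every $j$,
\[
\lim_{\Lambda\to\infty}2\ln\Lambda\cdot\lambda_j(L^\Lambda)=\lambda_j(S).
\]
\end{theorem}

\begin{proof}
Since $\cE_\Lambda\le\cE$, only a lower bound is needed. For $0<\eta<1$, let $\cE^{(\eta)}$ be the form obtained by restricting (\ref{mehler}) and (\ref{matrix}) to $|\rho|\le1-\eta$. Appendix B shows that for the standard one-dimensional oscillator
\begin{equation}\label{compare}
\cE^{(\eta)}(f)\le(1+\epsilon)\,\cE_\Lambda(f)+\epsilon\|f\|^2 ,
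\end{equation}
where $\epsilon$ does not depend on $f$ and tends to zero as $\Lambda\to\infty$ at fixed $\eta$.

In $D$ dimensions, the conditional density on a line of direction $\theta$ is Gaussian with width
\[
\sigma_\theta=(\theta\cdot K\theta)^{-1/2}\in[\sigma_-,\sigma_+],\qquad 0<\sigma_-\le\sigma_+<\infty .
\]
In units of that width, the allowed jump lengths include $[1/\Lambda',\Lambda']$, where $\Lambda'=\Lambda\min\{\sigma_-,1/\sigma_+\}$. Averaging over lines extends (\ref{compare}) to $D$ dimensions. By the min--max principle,
\[
\liminf_{\Lambda\to\infty}\lambda_j(S_\Lambda)\ge\lambda_j(\cE^{(\eta)}).
\]

It remains to let $\eta\to0$. The form $\cE^{(\eta)}$ is block diagonal in the spaces $W_n$ and obeys the lower bound (\ref{high}), which increases with $n$. Choose $n_0$ with $\gamma H_{n_0}/2>\lambda_j(S)+1$. For small $\eta$, all blocks with $n\ge n_0$ lie above $\lambda_j(S)$. The other blocks form a finite matrix that converges to the corresponding part of $S$. Hence $\lambda_j(\cE^{(\eta)})\to\lambda_j(S)$.
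\end{proof}

Since $\lambda_j(S)\to\infty$, each fixed $\lambda_j(L^\Lambda)$ lies below the essential spectrum for large $\Lambda$. It is then a true eigenvalue of the simulation.

\subsection{A sum rule and the best jump law}

TTV maximized the relaxation rate over the step size $\delta$. Equation (\ref{S}) lets us bound instead the area under the curve of rate against $\ln\delta$. For a given potential $V$ and direction law $\nu$, let $\lambda^*(R)$ be the largest gap that a single jump law can guarantee for all the dilated potentials $V(x/\sigma)$, $1\le\sigma\le R$:
\[
\lambda^*(R)=\sup_{\text{jump laws with directions }\nu}\ \inf_{1\le\sigma\le R}\lambda_1 .
\]

\begin{theorem}\label{opt}
\emph{(a)} For every density $p$ on $\mathbb R^D$ with finite covariance matrix $\Sigma$, and every jump law,
\begin{equation}\label{sum}
\int_0^\infty\lambda_1(L_\delta)\,\frac{d\delta}\delta\le\gamma(\Sigma^{-1},\nu)\le\frac1D .
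\end{equation}

\emph{(b)} For every harmonic system,
\[
\lim_{R\to\infty}\lambda^*(R)\ln R=\gamma(K,\nu),
\]
and the limit is achieved by taking $\ln h$ uniform on an interval. In particular, the first bound in (\ref{sum}) is sharp for every $\Sigma$ and $\nu$ with $\gamma>0$.
\end{theorem}

\begin{proof}
(a) We first show that every one-dimensional density $q$ with mean $c$ satisfies
\begin{equation}\label{gini}
\frac14\iint|s-t|\min\{q(s),q(t)\}\,ds\,dt\le\int(s-c)^2q(s)\,ds .
\end{equation}
By decomposing $q$ into level sets, it suffices to prove this inequality for the indicator of a set $A$ of finite measure, with $c$ arbitrary. Put $J=\int_A(s-c)^2ds$ and $\psi(s)=\int_A\operatorname{sgn}(s-t)\,dt$. Then $\int_A\psi=0$ and $\int_A\psi^2=|A|^3/3$. Also $J\ge|A|^3/12$, since an interval centered at $c$ minimizes $J$. The Cauchy--Schwarz inequality gives
\[
\iint_{A\times A}|s-t|\,ds\,dt=2\int_A(s-c)\psi(s)\,ds\le2\sqrt{J|A|^3/3}\le4J ,
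\]
which proves (\ref{gini}).

By (\ref{lines}) and (\ref{gini}), $\cE(f)\le\cB(f)$ for every linear $f$. Put $K=\Sigma^{-1}$, and let $t$ be the coordinate along a line of direction $\theta$. The function $\theta\cdot Kx$ has slope $\theta\cdot K\theta$ along that line, and its total variance is also $\theta\cdot K\theta$. Hence $\E\Var(t\mid\text{line})\le1/(\theta\cdot K\theta)$.

Take $f(x)=b\cdot K^{1/2}x$, where $b$ is a unit eigenvector of $G$ with eigenvalue $\gamma$. Then $\Var f=1$, and (\ref{S}) gives
\[
\int_0^\infty\lambda_1(L_\delta)\frac{d\delta}\delta\le\cE(f)\le\int\frac{(b\cdot K^{1/2}\theta)^2}{\theta\cdot K\theta}\,\nu(d\theta)=\gamma .
\]
Finally, $\gamma\le1/D$ because $G$ has trace one.

(b) Dilating the potential by $\sigma$ is equivalent to dividing all jumps by $\sigma$. So (\ref{sum}) gives $\lambda^*(R)\ln R\le\gamma$.

For the converse, let $g(\Lambda)$ be the gap of $S_\Lambda$ for the standard one-dimensional oscillator. By Theorems \ref{one} and \ref{cut}, $g(\Lambda)\to1$. Draw $h$ independently of $\theta$, with $\ln h$ uniform over the range $\sigma_-/\Lambda\le h\le\Lambda R\sigma_+$. In each dilated system, every line then receives all jumps within a factor $\Lambda$ of its own width. The form of this simulation is therefore at least $g(\Lambda)\,\cB/\ln(\Lambda^2R\sigma_+/\sigma_-)$. The heat-bath gap $\gamma$ is unchanged by dilation, so
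\begin{equation}\label{achieve}
\lambda_1\ge\frac{g(\Lambda)\,\gamma}{\ln(\Lambda^2R\,\sigma_+/\sigma_-)}\qquad\text{for all }1\le\sigma\le R .
\end{equation}
Taking $\Lambda=\ln R$ completes the proof.
\end{proof}

For the isotropic oscillator, the best guaranteed relaxation time over all jump laws and all direction laws is thus asymptotic to $D\ln R$.

The uniform-radius rule of \cite{BKS,TTV} is much slower on the same problem. At width $\sigma$, a linear trial function gives $\lambda_1\le\delta^2/(6\sigma^2)$. Trial functions concentrated at the origin give $\lambda_1\le\sqrt{\pi/2}\,\sigma/\delta$. Taking $\sigma=R$ in the first bound and $\sigma=1$ in the second shows that no $\delta$ guarantees a relaxation time of smaller order than $R^{2/3}$.

With $R=1$, (\ref{achieve}) applies to a single inhomogeneous system. The function $g$ depends on neither $D$ nor $K$. One jump law therefore matches the heat-bath gap up to a factor logarithmic in the ratio of stiffnesses, with no tuning of individual coordinates.

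\section{Conclusion}

Integrating the Metropolis generator over the logarithm of the step size produces an exactly solvable dynamics. For the isotropic oscillator its whole spectrum is given by (\ref{kappa}). Its relaxation time is exactly $D$ for every central potential convex in $r^2$, a dynamical counterpart of the dimension independence found by TTV. For harmonic systems, log-uniform simulations converge to this dynamics eigenvalue by eigenvalue, and they are asymptotically optimal when the scale is unknown.

These results do not give the spectrum at a fixed step size, or the best jump law when the scale is known. The convergence in Theorem \ref{cut} has been proved only for harmonic systems. It would also be of interest to identify a symmetry behind the hydrogen-like degeneracy of the rates.

\appendix
\section{The level-set inequality}

Inequality (\ref{slice}) is a gap estimate for slice sampling. The estimate and the Lipschitz contraction method are due to Natarovskii, Rudolf and Sprungk \cite{NRS}. We include a proof that allows flat minima and hard walls.

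Let $X$ have density $p$, and let $T=V(X)+\tau$, where $\tau$ is an independent exponential variable of mean one. Put $m(s)=|A_s|$. Then $T$ has density $m(s)e^{-s}/Z$. Its variance is finite because $m$ grows at most polynomially. Given $T=s$, the point $X$ is uniform on $A_s$.

Define $Qf=\E[f(X)\mid T]$. The left side of (\ref{slice}) equals $\Var f-\Var Qf$. It therefore suffices to show that $QQ^*$ has norm at most $1/(1+\alpha)$ on functions of mean zero.

Let $g$ be Lipschitz and put $\bar g(v)=\E g(v+\tau)$, so that $\operatorname{Lip}\bar g\le\operatorname{Lip}g$. Integration by parts gives
\[
QQ^*g(s)=\frac1{m(s)}\int_{[0,s]}\bar g\,dm=\bar g(s)-\frac1{m(s)}\int_0^s\bar g'(v)\,m(v)\,dv ,
\]
where $dm$ includes the atom $m(0)$ at the origin. Hence, for almost every $s$,
\[
|(QQ^*g)'(s)|\le\operatorname{Lip}(g)\,\frac{m'(s)}{m(s)^2}\int_0^sm(v)\,dv .
\]
Concavity of $m^\alpha$ gives $m(v)\le m(s)\big[1-\alpha(s-v)m'(s)/m(s)\big]_+^{1/\alpha}$. Integrating over $v$, we get $m'(s)\int_0^sm\le m(s)^2/(1+\alpha)$. So $QQ^*$ contracts Lipschitz constants by the factor $1/(1+\alpha)$.

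For Lipschitz $g$ of mean zero it follows that
\[
\|(QQ^*)^ng\|\le(1+\alpha)^{-n}\operatorname{Lip}(g)\sqrt{\Var T}.
\]
The spectral measure of $g$ is therefore supported in $[0,1/(1+\alpha)]$. Such functions are dense among functions of mean zero, which proves (\ref{slice}).

\section{Removing the cutoffs}

We prove (\ref{compare}). Take $\Lambda\ge16$ and $|\rho|\le1-\eta$. Let $Y=\rho X+\sqrt{1-\rho^2}\,Z$, with $X$ and $Z$ independent standard normal variables. Let $\mathcal O$ be the event $|X-Y|\notin[1/\Lambda,\Lambda]$. By (\ref{key}) and the symmetry of $(X,Y)$,
\[
\cE^{(\eta)}(f)-\cE_\Lambda(f)\le\int_{|\rho|\le1-\eta}2\,\E\big[f(X)^2;\mathcal O\big]\,\frac{d\rho}{2(1-\rho)} .
\]
The measure in $\rho$ has finite mass, depending only on $\eta$.

Given $X=x$, the probability that $|X-Y|<1/\Lambda$ is at most $1/(\Lambda\sqrt\eta)$. If $|x|\le\Lambda/4$, the probability that $|X-Y|>\Lambda$ is at most $\Pr(|Z|>\Lambda/2)$. Therefore
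\[
\E[f(X)^2;\mathcal O]\le\Big(\frac1{\Lambda\sqrt\eta}+\Pr(|Z|>\Lambda/2)\Big)\|f\|^2+\Theta,
\qquad \Theta=\int_{|x|>\Lambda/4}f^2\varphi\,dx .
\]

To bound $\Theta$, take $|x|>\Lambda/4$ and $\Lambda^{-1/2}\le h\le1$, and put $y=x-h\operatorname{sgn}x$. Then $\varphi(x)\le e^{-\sqrt\Lambda/8}\varphi(y)$, so
\[
f(x)^2\varphi(x)\le2[f(x)-f(y)]^2\min\{\varphi(x),\varphi(y)\}+2e^{-\sqrt\Lambda/8}f(y)^2\varphi(y).
\]
Integrate over $x$, and then over $h$ with the weight $dh/h$, whose mass on this range is $\frac12\ln\Lambda$. This gives
\[
\Theta\le\frac8{\ln\Lambda}\,\cE_\Lambda(f)+2e^{-\sqrt\Lambda/8}\|f\|^2 .
\]
All the error coefficients tend to zero as $\Lambda\to\infty$, which proves (\ref{compare}).

\end{document}
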